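\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mk}{m_{\mathrm{known}}}
\newcommand{\mun}{m_{\mathrm{unknown}}}
\DeclareMathOperator{\artanh}{artanh}
\allowdisplaybreaks

\title{The Cost of Unknown Noise in Robust Estimation of Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the graph of an Ising model on $n$ nodes from samples in which node $i$ is flipped independently with probability $q_i\le q_{max}$. Let $\alpha=1-2q_{max}$. On trees the $q_i$ need not be known: $\alpha^{-O(1)}\log n$ samples recover the tree up to exchanges of leaves with their neighbors, with an exponent that does not depend on the degree. We prove that this fails once cycles are allowed, however long they are. Consider graphs of large girth with degrees between $3$ and $d$, and weights in a fixed finite set. If the $q_i$ are known, the optimal sample complexity is $\Theta(\alpha^{-4}\log n)$. If they are unknown, we recover the graph in polynomial time from $\alpha^{-O(d)}\log n$ samples, and for a suitable set of weights every estimator needs $\alpha^{-\Omega(d)}\log n$ samples. The lower bound is information-theoretic, and it persists when every $1-2q_i$ is known to within one percent. We also show that high connectivity does not ensure identifiability: for every odd $n$, the complete graph and the complete graph minus an edge can have exactly the same noisy distribution.
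\end{abstract}

\section{Introduction}

An Ising model describes a collection of binary variables through a graph of pairwise interactions. When the degrees and weights are bounded, the graph can be learned from a number of samples logarithmic in the number of nodes \cite{bresler,km,vuffray}. In practice each variable may be reported by an unreliable sensor, which flips it with some probability $q_i\le q_{max}<1/2$. If the $q_i$ are known, their effect can be inverted and logarithmically many samples still suffice \cite{gkk}.

Katiyar, Shah and Caramanis \cite{ksc} pointed out that this side information is rarely available, and asked what is lost without it. For trees they found that little is lost. The tree is identifiable up to exchanges of leaves with their neighbors. In terms of $\alpha=1-2q_{max}$, their algorithm uses $O(\alpha^{-18}\log n)$ samples. Tandon, Yuan and Tan \cite{sga} improved this to $O(\alpha^{-6}\log n)$ in zero field. Neither exponent depends on the degree.

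The reason is that a tree calibrates its own sensors. If node $i$ separates two other nodes, then $q_i$ can be computed from the means and covariances of the three. One might expect a similar mechanism on any identifiable class of graphs, and especially on graphs that are locally trees.

We show that there is no such mechanism. Cycles let the rest of the model respond to a change in the weights around a node, so that the change looks like a change of noise in all moments of order up to about half the degree. The same response can conceal an edge. Ignorance of the noise then costs a factor $\alpha^{-\Theta(d)}$ in samples.

\paragraph{Key Contributions}
The first three results concern graphs of large girth with degrees between $3$ and $d$, and weights in a finite set.
\begin{enumerate}
\item With known error probabilities, the optimal sample complexity is $\Theta(\alpha^{-4}\log n)$, at every degree and temperature (Theorem \ref{thm:known}).
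\item Our main result is that, with unknown error probabilities and suitable weights, the exponent $4$ rises to at least $4\lfloor d/4\rfloor+4$. This holds for all estimators, efficient or not, and for arbitrarily large girth (Theorem \ref{thm:main}).
\item Linear growth of the exponent is the truth. We give a polynomial-time algorithm that needs no knowledge of the noise and uses $O(\alpha^{-(10d+2)}\log n)$ samples (Theorem \ref{thm:alg}).
\item Without the girth assumption, graphs of arbitrarily high connectivity can be unidentifiable (Theorem \ref{thm:unident}).
\end{enumerate}

\section{Related Work}

Work on unknown, unequal noise in discrete graphical models has concentrated on trees. Besides \cite{ksc,sga}, Casanellas, Garrote-L\'opez and Zwiernik \cite{cgz} reduce the problem to phylogenetic recovery, and \cite{kbsc} treats larger alphabets. For Gaussian models on general graphs, Zahin et al.\ \cite{zahin} recover the arrangement of the biconnected blocks. Bresler, Mossel and Sly \cite{bms} give an unidentifiable Ising example on three nodes, and Theorem \ref{thm:unident} supplies one on every odd number of nodes. Sample lower bounds for noisy trees appear in \cite{nks,sga}. The bound of \cite{sga} is of order $\alpha^{-2}\log n$.

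On general graphs, Hamilton, Koehler and Moitra \cite{hkm} handle erasures. Goel, Kane and Klivans \cite{gkk} handle flips of known probability, and remark that it is unclear how to estimate that probability. Jayakumar et al.\ \cite{jay} ask which orders of moments an efficient learner needs. In their noiseless setting moments of order two determine the model, and the obstacle is computational \cite{montanari}. The obstacle in this paper is statistical. We know of no earlier separation between the noise exponents for known and unknown error probabilities on an identifiable class of Ising models.

Our proofs borrow several ideas. The link between matching moments and the noise exponent is familiar from multi-reference alignment \cite{bnr}. We hide a bit from small sets of nodes using secret sharing and computation on shares \cite{shamir,bgw}, in the spirit of private circuits \cite{isw} and locally simulatable proofs \cite{bg}. We represent a spin by the phase of a low-temperature system, as in Sly's reduction \cite{sly}. Theorem \ref{thm:known} follows the maximum likelihood analysis for known edge weights in \cite{sw}, together with a strong convexity bound of the kind used in \cite{montanari}. Our algorithm combines exhaustive local testing \cite{bms} with inversion of the noise \cite{gkk}.

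\section{Sample Complexity and Identifiability Results}

\paragraph{Problem Setup:}
Let $X\in\{-1,1\}^n$ have law
\[
P_\theta(x)=\exp\Big(\sum_i\theta_ix_i+\sum_{i<j}\theta_{ij}x_ix_j-\Phi(\theta)\Big).
\]
Its graph has an edge $ij$ when $\theta_{ij}\ne0$, and $N(i)$ denotes the set of neighbors of $i$. We observe independent copies of $Y$, which is obtained by flipping each $X_i$ independently with probability $q_i$. We call $\alpha_i=1-2q_i$ the \emph{gain} of node $i$.

Write $x_S=\prod_{i\in S}x_i$, and call $\E[X_S]$ a moment of \emph{order} $|S|$. For $c>0$, let $T_c$ act on one coordinate of a signed measure by multiplying every moment that involves this coordinate by $c$. It has inverse $T_{1/c}$ and $\ell_1$ operator norm $\max(1,c)$. The noise applies $T_{\alpha_i}$ to coordinate $i$, so
\[
\E[Y_S]=\E[X_S]\prod_{i\in S}\alpha_i .
\]
A function of spins is \emph{even} or \emph{odd} according to its behavior when all spins are flipped.

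\paragraph{Model Assumptions}
Fix integers $d\ge4$ and $g\ge2d+3$, and a finite set $\cW\subset\mathbb R$ containing $0$ and at least one other number.

\begin{assumption}\label{as:graph}
(Locally tree-like graph) All degrees lie between $3$ and $d$, and the girth is at least $g$.
\end{assumption}
\begin{assumption}\label{as:weights}
(Finite set of weights) All $\theta_i$ and $\theta_{ij}$ belong to $\cW$.
\end{assumption}
\begin{assumption}\label{as:noise}
(Bounded noise) All gains satisfy $\alpha\le\alpha_i\le1$, where $\alpha=1-2q_{max}>0$.
\end{assumption}

Assumption \ref{as:graph} excludes the ambiguous leaves of \cite{ksc} and the triangle of \cite{bms}. Real weights are discussed after Theorem \ref{thm:main}. Constants in asymptotic notation may depend on $d$, $g$ and $\cW$, but never on $n$ or $\alpha$.

Let $\mk(n,\alpha)$ be the least number of samples from which some estimator, given the $q_i$, recovers the graph with probability at least $2/3$ whenever the assumptions hold. Let $\mun(n,\alpha)$ be the same number for estimators that are not given the $q_i$.

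\subsection*{Known error probabilities}

\begin{theorem}\label{thm:known}
For all small $\alpha$ and large $n$, we have $\mk(n,\alpha)=\Theta(\alpha^{-4}\log n)$.
\end{theorem}

The proof is in Appendix \ref{app:known}. Its estimator uses only moments of order at most two, and it is not computationally efficient.

\subsection*{Unknown error probabilities}

\begin{theorem}\label{thm:main}
Fix $d$, $g$ and $\epsilon\in(0,1)$, and let $\kappa=4\lfloor d/4\rfloor+4$. There are a finite set $\cW$ and a constant $C$ such that, for all $\alpha\le1/C$ and $n\ge\log^C(1/\alpha)$,
\[
\mun(n,\alpha)\ \ge\ \frac{\alpha^{-\kappa}\log n}{\log^C(1/\alpha)} .
\]
The bound holds even if the fields $\theta_i$ are zero and all gains are promised to lie in $[\alpha,(1+\epsilon)\alpha]$.
\end{theorem}

Together with Theorem \ref{thm:alg}, this gives $\mun=\alpha^{-\Theta(d)}\log n$. The exponents for known and unknown noise already differ at $d=4$. We do not determine the exact exponent, which lies between $\kappa$ and $10d+2$.

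The separation does not depend on the weights being discrete. Suppose they are bounded reals, bounded away from zero on edges. With known noise, $O(\alpha^{-4}n\log n)$ samples then suffice (Appendix \ref{app:known}). Theorem \ref{thm:main} already applies when $n$ is polylogarithmic in $1/\alpha$, so the two exponents are again separated.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $r=2\lfloor d/4\rfloor$ and $k=r+1$. Then $r$ is even, $2r\le d$ and $\kappa=2(k+1)$. We build two models with different graphs whose noisy moments nearly agree up to order $k$.

The models differ in one edge and in the weights of some stars. Their common part stores a bit $\sigma$. The weaker star weights drive $\sigma$ to $0$, and the stronger ones drive it to $1$. In turn, $\sigma$ changes the surroundings of the edge and of the stars. This cancels the effect of the edge on moments of low order, and makes the change of star weights look like a change of noise.

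\subsubsection*{Two gadgets}
A \emph{shield} is a uniform spin $z$ together with $2r-1$ \emph{ports} $s_i\in\{-1,1\}$ which, given $z$, are independent with mean $z/2$. A gadget consists of independent shields and possibly one more independent uniform spin, its \emph{hub}. We take densities and expectations relative to this reference law. We tilt it by an Ising interaction $F$ among the spins and by an \emph{environment} $\nu$, which is an even, positive, rational-valued function of the ports.

\begin{lemma}\label{lem:edge}
(Edge gadget) Take two shields with spins $u,v$. There are $t\in(0,1)$ and environments $\nu_0,\nu_1$ such that, with $F_0=1$ and $F_1=1+tuv$, the functions $F_0\nu_0$ and $F_1\nu_1$ are probability densities with the same moments of order at most $k$.
\end{lemma}

\begin{lemma}\label{lem:star}
(Star gadget) Take a hub $w$ and $2r$ shields with spins $z_1,\dots,z_{2r}$. There are $t_0,t_1\in(0,1)$, $\varrho\in(1,1+\epsilon)$ and environments $\nu_0,\nu_1$ with the following properties. Let $F_b=\prod_i(1+t_bwz_i)$ and $Z_{b\sigma}=\E[F_b\nu_\sigma]$.
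\begin{enumerate}
\item[(a)] $Z_{00}>Z_{01}$ and $Z_{11}>Z_{10}$.
\item[(b)] Every moment of order at most $k$ of $F_1\nu_1/Z_{11}$ equals that of $F_0\nu_0/Z_{00}$, multiplied by $\varrho$ if it involves $w$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:gadgets}.

\subsubsection*{Realizing an environment}
Environments are not pairwise interactions. We need to realize them inside an Ising model without revealing anything more in moments of low order.

A \emph{program} of width $D$ and size $L$ has at most $L$ variables, each with at most $D$ values, and at most $L$ constraints, each on at most $D$ variables. Some variables take values $\pm1$ and are called \emph{outputs}. Let $\nu(s)$ be the number of solutions whose vector of outputs is $s$.

\begin{lemma}\label{lem:embed}
(Embedding) Fix $g,k,D$. Take a program of width $D$ and large size $L$ for which $\nu$ is even and not identically zero. Let $\pi$ map its outputs into a set $\mathcal Z$ of spins. There is a weighted graph on $\mathcal Z\cup V$, with $|V|=O(L^{11})$ and weights in a finite set depending only on $g$, such that the following hold.
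\begin{enumerate}
\item[(a)] Nodes of $V$ have degree $3$ or $4$. Each $z\in\mathcal Z$ has $|\pi^{-1}(z)|$ neighbors, all in $V$. After any forest on $\mathcal Z$ is added, the girth is at least $g$.
\item[(b)] For each $T\subset V$ with $|T|\le k$ there is a polynomial $p_T$ in the outputs and the spins in the image of $\pi$. It has degree at most $|T|$ and coefficients of total size $O(1)$. For every positive function $F(z)$ on $\{-1,1\}^{\mathcal Z}$, the law proportional to $F$ times the zero-field Ising weight of the graph satisfies
\[
\E[z_Ax_T]=\E_M[z_A\,p_T]+O(2^{-L})\qquad\text{for all }A\subset\mathcal Z,
\]
where $M(z,s)\propto F(z)\,\nu(s)\prod_i(1+s_iz_{\pi(i)}/2)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:embed}. Note that neither the graph nor $p_T$ depends on $F$.

\subsubsection*{The two models}
Take one edge gadget and $N$ star gadgets. Multiply all environments by a common denominator, so that they take integer values. The program has a variable $\sigma\in\{0,1\}$, has all ports as outputs, and has one counter for each gadget. The counter is constrained to lie between $1$ and the value of that gadget's $\nu_\sigma$ at its ports. The width is constant, the size is $L=\Theta(N)$, and
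\[
\nu=\prod_{\text{gadgets}}\nu_0+\prod_{\text{gadgets}}\nu_1 .
\]
Let $\mathcal Z$ consist of the shield spins and the hubs, and let $\pi$ send each port to the spin of its shield. For $b\in\{0,1\}$, model $b$ is given by Lemma \ref{lem:embed} with $F=\prod_{\text{gadgets}}F_b$.

Both are zero-field Ising models on $n_0=O(N^{11})$ nodes, with weights in a finite set $\cW$ that does not depend on $N$. All spins of $\mathcal Z$ have degree $2r$ or $2r-1$, so Assumption \ref{as:graph} holds. Only model $1$ has the edge $uv$.

For model $b$, the law $M$ is a mixture over $\sigma$ of two laws under which the gadgets are independent. By Lemma \ref{lem:star}(a), the component $\sigma\ne b$ has weight $e^{-\Omega(N)}$. Let $S=A\cup T$ have size at most $k$. Every monomial of $z_Ap_T$ has order at most $k$ and contains exactly the hubs in $S$. Lemmas \ref{lem:edge} and \ref{lem:star}(b) therefore give
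\[
\E_1[X_S]=\varrho^{\#\{\text{hubs in }S\}}\,\E_0[X_S]+O(e^{-\Omega(N)}).
\]
Give every node gain $\alpha$, except that the hubs of model $0$ get gain $\varrho\alpha$. If $N$ is a large enough multiple of $\log(1/\alpha)$, the noisy moments of order at most $k$ differ by at most $\alpha^{k+1}$. Since $n_0=O(\log^{11}(1/\alpha))$, the next lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:fano}
(From moments to samples) Take two models on $n_0$ nodes that satisfy the assumptions and have different graphs. Suppose that all gains lie in $[\alpha,2\alpha]$, that $\alpha\le1/(8n_0)$, and that the noisy moments of order at most $k$ differ by at most $\alpha^{k+1}$. Then, for large $n\ge n_0^2$,
\[
\mun(n,\alpha)=\Omega\big((n_0\alpha^2)^{-(k+1)}\log n\big).
\]
Only the gains of the two models and the gain $\alpha$ are used. If all gains equal $\alpha$, the same bound holds for $\mk$.
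\end{lemma}

\begin{proof}
Let $Q_0,Q_1$ be the noisy laws. Relative to the uniform law, $Q_b$ has density $\sum_S\E_b[Y_S]y_S$, which is at least $2-(1+2\alpha)^{n_0}\ge1/2$. By Parseval's identity,
\[
\mathrm{KL}(Q_1\|Q_0)\le\chi^2(Q_1\|Q_0)\le2\sum_S\big(\E_1[Y_S]-\E_0[Y_S]\big)^2=O\big((n_0\alpha^2)^{k+1}\big).
\]

There is a cubic graph of girth at least $g$ \cite{es}, say on $p$ nodes. Subdivide an edge in each of two copies and identify the two new nodes. The result has $2p+1$ nodes and satisfies Assumption \ref{as:graph}. As $p$ and $2p+1$ are coprime, disjoint unions give such graphs of every large order.

Now take $J=\lfloor n/(2n_0)\rfloor$ independent copies of model $0$. Put a fixed zero-field model with gains $\alpha$ on the remaining nodes. Hypothesis $j$ replaces copy $j$, and its gains, by model $1$ and its gains. The $J$ hypotheses have distinct graphs. The mutual information between a uniform $j$ and $m$ samples is at most $m\,\mathrm{KL}(Q_1\|Q_0)$. By Fano's inequality it must be at least $\frac23\log J-\log2=\Omega(\log n)$.
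\end{proof}

\subsection*{Unidentifiability of highly connected graphs}

The ambiguities found in \cite{ksc,bms} occur at nodes of degree one or two. This suggests that large minimum degree, or high connectivity, might be enough for identifiability. It is not.

\begin{theorem}\label{thm:unident}
For every odd $n\ge3$ there are two zero-field Ising models, one on the complete graph $K_n$ and one on $K_n$ minus an edge, and error probabilities in $[0,1/2)$ for each, such that the noisy distributions are equal.
\end{theorem}

The models are explicit, and their moments are computed from a Vandermonde determinant in Appendix \ref{app:unident}.

\section{Algorithm}\label{sec:algo}

Algorithm \ref{alg} finds the neighborhood of each node separately. It guesses the neighborhood together with its weights and gains, undoes the guessed noise, and checks whether the result has the conditional law that the guess predicts. Let $m$ be the number of samples, and let $\hat\E$ denote the sample mean.

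\paragraph{Candidates:}
A candidate for node $i$ consists of three parts:
\begin{itemize}
\item a set $S\subset[n]\setminus\{i\}$ with $1\le|S|\le d$;
\item a function $H'(x)=\theta'_0+\sum_{j\in S}\theta'_jx_j$, with $\theta'_0\in\cW$ and $\theta'_j\in\cW\setminus\{0\}$;
\item gains $\alpha'_j\in[\alpha,1]$ for $j\in S\cup\{i\}$, each a multiple of $1/m$.
\end{itemize}

\paragraph{Score of a candidate:}
For $U\supset S\cup\{i\}$, let $\tilde P_U$ be the signed measure on $\{-1,1\}^U$ whose moment at $T\subset U$ is $\hat\E[Y_T]\big/\prod_{j\in T\cap(S\cup\{i\})}\alpha'_j$. Writing the coordinate $x_i$ first, the score is
\[
\max_{|U|\le4d+1}\ \max_{x\in\{-1,1\}^{U\setminus\{i\}}}\big|\tilde P_U(1,x)-e^{2H'(x)}\tilde P_U(-1,x)\big| .
\]
With exact moments, the true neighborhood, weights and gains have score zero. Noise on the nodes outside $S\cup\{i\}$ does not affect this, because $H'$ does not involve them.

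\begin{algorithm}[h]
\caption{Learning the graph without knowledge of the error probabilities}\label{alg}
\begin{algorithmic}[1]
\Procedure{FindGraph}{}
\State compute $\hat\E[Y_T]$ for all $|T|\le4d+1$
\For{$i\in[n]$}
\State find a candidate $(S,H',\alpha')$ for $i$ with the least score
\State $\hat N(i)\gets S$
\EndFor
\State \Return $(\hat N(i))_{i\in[n]}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\paragraph{Why wrong gains are detected:}
Undoing the wrong amount of noise can produce a signed measure, so the usual arguments about conditional independence do not apply. We instead examine the nodes of $S$ from the outside in. An outermost node has two true neighbors that influence it and no other unexamined node. Varying these two spins forces its guessed gain to be nearly correct, and we can then move to the next node.

\begin{theorem}\label{thm:alg}
Under Assumptions \ref{as:graph}--\ref{as:noise}, there is a constant $C$ such that Algorithm \ref{alg} recovers the graph with probability at least $1-\tau$ whenever
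\[
m\ge C\,\alpha^{-(10d+2)}\log(n/\tau).
\]
Its running time is $(nm)^{O(d)}$.
\end{theorem}

The proof is in Appendix \ref{app:alg}.

\appendix

\section{Proof of Theorem \ref{thm:known}}\label{app:known}

With bounded degrees and weights, each spin takes each value with probability $\Omega(1)$ given all the others. Hence every configuration of $O(1)$ nodes has probability $\Omega(1)$. We use this here and in Appendix \ref{app:alg}.

\paragraph{Upper bound.}
Let $\phi(x)$ be the vector of all $x_i$ and $x_ix_j$, and put $\tilde Y_i=Y_i/\alpha_i$. The estimator maximizes $\theta\cdot\hat\E[\phi(\tilde Y)]-\Phi(\theta)$ over the class. Let $\theta^*$ be the truth and $\theta$ another member of the class. Put $\Delta=\theta-\theta^*$ and $f=\Delta\cdot\phi$, and let $\|\Delta\|$ be the Euclidean norm.

We claim that $\mathrm{Var}(f)\ge c\|\Delta\|^2$ under every model on the segment from $\theta^*$ to $\theta$, for a constant $c>0$. The union of the two graphs has degree at most $2d$, so its nodes split into $2d+1$ independent sets. Condition on all spins outside one such set $I$. The spins in $I$ become independent, each with variance $\Omega(1)$. The function $f$ is affine in them, with coefficients $\Delta_i+\sum_j\Delta_{ij}X_j$. Each coefficient involves at most $2d$ spins, so its mean square is at least a constant times its mean square under the uniform law. Thus
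\[
\mathrm{Var}(f)=\Omega\Big(\sum_{i\in I}\Big(\Delta_i^2+\sum_j\Delta_{ij}^2\Big)\Big).
\]
Averaging over the $2d+1$ sets proves the claim.

This variance is the second derivative of $\Phi$ along the segment. So, for $0<t\le1/2$,
\[
\log\E\, e^{t(f(X)-\Phi(\theta)+\Phi(\theta^*))}=\Phi(\theta^*+t\Delta)-(1-t)\Phi(\theta^*)-t\Phi(\theta)\le-\tfrac{c}{4}\,t\|\Delta\|^2 .
\]
Given $X$, the $\tilde Y_i$ are independent and $f(\tilde Y)$ has mean $f(X)$. Changing $Y_i$ changes $f(\tilde Y)$ by at most $2\alpha^{-2}(|\Delta_i|+\sum_j|\Delta_{ij}|)$. The exponential form of the bounded differences inequality gives
\[
\log\E\big[e^{t(f(\tilde Y)-f(X))}\mid X\big]\le(2d+1)\,t^2\alpha^{-4}\|\Delta\|^2 .
\]
Take $t$ to be a small multiple of $\alpha^4$. By Markov's inequality, the objective at $\theta$ is at least that at $\theta^*$ with probability at most $\exp(-\Omega(m\alpha^4\|\Delta\|^2))$.

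At most $(n^2|\cW|)^j$ models differ from $\theta^*$ in exactly $j$ coordinates, and each has $\|\Delta\|^2=\Omega(j)$. A union bound shows that $m=O(\alpha^{-4}\log n)$ suffices.

\paragraph{Real weights.}
Let $e=\hat\E[\phi(\tilde Y)]-\E[\phi(X)]$. For the maximizer, the same convexity bound gives
\[
\tfrac c2\|\Delta\|^2\le\Delta\cdot e\le\|\Delta\|\sqrt{(d+1)n}\,\|e\|_\infty .
\]
By Hoeffding's inequality, $O(\alpha^{-4}n\log n)$ samples make $\|\Delta\|$ smaller than the least allowed edge weight. The two graphs then agree.

\paragraph{Lower bound.}
Take two labelings of a cubic graph of girth at least $g$ that have different edge sets. Use zero field and gains $\alpha$. All moments of order one vanish, so Lemma \ref{lem:fano} applies with $k=1$ and constant $n_0$. \qed

\section{Proof of Lemma \ref{lem:edge} and Lemma \ref{lem:star}}\label{app:gadgets}

We use a standard consequence of Rolle's theorem. Let $R>1$, and let $p_1,p_2$ be polynomials of degree less than $a$, not both zero. Then
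\begin{equation}\label{eq:rolle}
p_1(x)R^x+p_2(x)R^{-x}\ \text{ has at most $2a-1$ real zeros, counted with multiplicity.}
\end{equation}
Recall also that the average of a product of $j$ distinct spins over all permutations of the spins is a polynomial of degree exactly $j$ in their sum.

All densities below are even, so their moments of odd order vanish. Since $r$ is even, it suffices to treat moments of even order at most $r$.

\subsection{A function of the ports that imitates the spin}

We claim that there is an odd, symmetric, rational-valued function $f$ of the ports of a shield such that
\begin{equation}\label{eq:decoy}
\E[f(s)\,s_S\mid z]=z\,\E[s_S\mid z]\qquad\text{for }z=\pm1\text{ and }|S|\le r-1 .
\end{equation}
For example, $f=s_1+s_2+s_3-4s_1s_2s_3$ works for $r=2$.

Let $f_j$ be the value of a symmetric $f$ when $j$ ports equal $1$. Then \eqref{eq:decoy} is equivalent to
\[
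\sum_{j=0}^{2r-1}\binom{2r-1}{j}3^{zj}j^a\,(f_j-z)=0\qquad(z=\pm1,\ 0\le a\le r-1).
\]
These are $2r$ equations in $2r$ unknowns. A linear dependence among their rows would give a function as in \eqref{eq:rolle}, with degrees less than $r$, that has $2r$ zeros. So the solution is unique, and hence rational. The function $-f(-s)$ also satisfies \eqref{eq:decoy}, so $f$ is odd.

\subsection{Proof of Lemma \ref{lem:edge}}

Let $s,s'$ be the ports of $u,v$. Put $\nu_1=1$ and $\nu_0=1+tf(s)f(s')$, with $t>0$ rational and small enough that $\nu_0>0$. For a monomial $m_1(u,s)\,m_2(v,s')$ of order at most $r$, we must show that
\[
\E[u\,m_1]\,\E[v\,m_2]=\E[f(s)m_1]\,\E[f(s')m_2].
\]
If each factor contains at most $r-1$ ports, this follows from \eqref{eq:decoy}. Otherwise one of $m_1,m_2$ is the constant $1$, and both sides vanish. Both sides also vanish for $m_1=m_2=1$, so both densities have mass one. \qed

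\subsection{Proof of Lemma \ref{lem:star}}

Let $\mathcal S$ be the space of even, symmetric, multilinear polynomials $\psi(z_1,\dots,z_{2r})$. On the cube these are the functions of $|\sum_iz_i|$, so $\dim\mathcal S=r+1$. Put $\Psi(y)=\psi(y,\dots,y)$ and $F^{t}=\prod_i(1+twz_i)$, and define
\[
n_j(t,\psi)=\E\big[F^t\,\psi(z)\,w^jz_1\cdots z_j\big],\qquad 0\le j\le r .
\]
Under the density $F^t$, the variables $y_i=wz_i$ are independent with mean $t$, and $\psi(z)=\psi(y)$. Hence
\begin{equation}\label{eq:n01}
n_0=\Psi(t),\qquad n_1=t\Psi(t)+(1-t^2)\frac{\Psi'(t)}{2r}.
\end{equation}

\paragraph{The numbers $n_j$ can be prescribed.}
For $0<t<1$, the map $\psi\mapsto(n_0,\dots,n_r)$ is a bijection from $\mathcal S$ to $\mathbb R^{r+1}$. Suppose not, and put $x=\frac12\sum_iy_i$. Then some nonzero polynomial $p$ of degree at most $r$ satisfies $\E[F^t\psi\,p(x)]=0$ for all $\psi\in\mathcal S$.

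We have $F^t=(1-t^2)^rR^x$ with $R=(1+t)/(1-t)$. Let $\psi$ be the indicator of one value of $|x|$. We find that $p(x)R^x+p(-x)R^{-x}$ vanishes at $-r,\dots,r$. This function is even, so its zero at $0$ is at least double. That makes $2r+2$ zeros, contradicting \eqref{eq:rolle}.

\paragraph{The environments.}
Let $t_0=1/2$. Let $\psi_{t_0}$ be the multiple of $1-\delta\sum_{i<j}z_iz_j$ with $\Psi_{t_0}(t_0)=1$, where $\delta>0$ is small and rational. Put
\[
A=\frac{t_0\Psi_{t_0}'(t_0)}{2r},\qquad \varrho(t)=\frac{t+A(1-t^2)/t}{t_0+A(1-t_0^2)/t_0}.
\]
The number $A$ is small and negative, so $\varrho$ is increasing and $\varrho(t_0)=1$. Define $\psi_t\in\mathcal S$ by
\begin{equation}\label{eq:match}
n_j(t,\psi_t)=
\begin{cases}
n_j(t_0,\psi_{t_0})&j\text{ even},\\
\varrho(t)\,n_j(t_0,\psi_{t_0})&j\text{ odd}.
\end{cases}
\end{equation}
It is smooth in $t$, and has rational coefficients for rational $t$. By \eqref{eq:n01},
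\begin{equation}\label{eq:A}
\Psi_t(t)=1,\qquad \frac{t\,\Psi_t'(t)}{2r}=A ,
\end{equation}
where the prime is the derivative in the argument.

Let $s^i$ be the ports of $z_i$, and put $\nu^t=\psi_t(f(s^1),\dots,f(s^{2r}))$. This function is even. It is positive if $\delta$ is small and $t$ is near $t_0$. By \eqref{eq:decoy} and multilinearity, $\E[\nu^t\mid z]=\psi_t(z)$, and so $\E[F^{t'}\nu^t]=\Psi_t(t')$.

\paragraph{Part (a).}
Let $\Lambda(x,y)=\log\Psi_{e^x}(e^y)$ and $x_0=\log t_0$. By \eqref{eq:A}, the value of $\partial_y\Lambda$ on the diagonal is constant. So $\partial_x\partial_y\Lambda=-\partial_y^2\Lambda$ at $(x_0,x_0)$. This number is positive, because
\[
\Lambda(x_0,y)=\text{const}+\log\Big(1-\delta\tbinom{2r}{2}e^{2y}\Big)
\]
has negative second derivative.

Choose a rational $t_1>t_0$ close enough to $t_0$ that $\partial_x\partial_y\Lambda>0$ on $[x_0,\log t_1]^2$, that $\nu^{t_1}>0$, and that $\varrho=\varrho(t_1)<1+\epsilon$. Integrating over the square gives $\Psi_{t_0}(t_1)\Psi_{t_1}(t_0)<1$. Choose a rational $\lambda$ with
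\[
\Psi_{t_0}(t_1)<\lambda<1/\Psi_{t_1}(t_0),
\]
and set $\nu_0=\nu^{t_0}$ and $\nu_1=\lambda\nu^{t_1}$. Then
\[
Z_{00}=1>\lambda\Psi_{t_1}(t_0)=Z_{01},\qquad Z_{11}=\lambda>\Psi_{t_0}(t_1)=Z_{10}.
\]

\paragraph{Part (b).}
The normalized densities are $F^t\nu^t$ for $t=t_0,t_1$. Take a monomial $w^ez_B\prod_is^i_{S_i}$ of even order at most $r$, with $e\in\{0,1\}$.

Suppose first that every $|S_i|\le r-1$. By \eqref{eq:decoy},
\[
\E\Big[\nu^t\prod_is^i_{S_i}\Bigm|z\Big]=\psi_t(z)\prod_i(z_i/2)^{|S_i|}.
\]
So the moment is a fixed multiple of $n_j(t,\psi_t)$, for some $j\le r$ with the parity of $e$. The claim follows from \eqref{eq:match}.

Otherwise the monomial consists of $r$ ports of one shield, say the first, and nothing else. For these ports $\E[s_S\mid z_1]=2^{-r}$. Since $f$ is odd, $\E[f\,s_S\mid z_1]=\gamma z_1$ for a constant $\gamma$. Hence
\[
\E[\nu^ts_S\mid z]=2^{-r}\psi_t(z)+(\gamma-2^{-r})\,z_1\partial_1\psi_t(z).
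\]
By \eqref{eq:A} the moment equals $2^{-r}+(\gamma-2^{-r})A$, which does not depend on $t$. \qed

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}

We hide the solutions of the program by secret sharing, and encode the result as the ground states of a spin system. We then replace each spin by a grid at low temperature, and finally adjust the degrees and the girth. Constants here may depend on $g$, $k$ and $D$.

\subsection{Hiding the solution}

Let $h=kD^2+1$, and let $\F$ be a prime field with more than $h$ elements. Identify the domain of each program variable $\omega_i$ with a subset of $\F$, using $\{\pm1\}$ for outputs. By interpolation, every constraint and every domain restriction is an equation $P(\omega)=0$, where $P$ involves at most $D$ variables and has degree at most $D^2$. For each output $\omega_i$, add a variable $s_i\in\{\pm1\}$ and the equation $\omega_i=s_i$. Every equation now reads $P(\omega)=b$, where $b$ is $0$ or one of the $s_i$.

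Replace $\omega_i$ by \emph{shares} $\omega_i^1,\dots,\omega_i^h\in\F$. Impose linear checks stating that these are the values at $1,\dots,h$ of a polynomial of degree at most $k$. Its value at $0$ is taken to be $\omega_i$. Let $\lambda_j$ be the Lagrange coefficients that recover the value at $0$ of a polynomial of degree less than $h$. Since $kD^2<h$, the equation $P(\omega)=b$ is equivalent to the check $\sum_j\lambda_jP(\omega^j)=b$. Thus all checks have the form
\[
y_1+\dots+y_h=b,
\]
where $y_j$ depends on at most $D$ shares, all with index $j$.

Replace each check by an $h\times h$ matrix over $\F$, required to have row sums $y_1,\dots,y_h$ and column sums $b,0,\dots,0$. There are $|\F|^{(h-1)^2}$ such matrices if the check holds, and none otherwise. Make each column a variable. Make row $j$, together with copies of the shares on which $y_j$ depends, a variable. Require the sums to be correct, the copies to equal the shares, and each row and column to agree on their common entry.

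The new system has $O(L)$ variables with bounded domains and $O(L)$ constraints, each on at most two variables. Every solution $\omega$ has the same number of extensions. So the number of solutions with a given $s$ is proportional to $\nu(s)$.

\emph{Claim. In a uniform solution, the law of any $j\le k$ variables given $s$ depends on at most $j$ coordinates of $s$.}

Condition on $\omega$. The chosen shares and rows involve at most $k$ indices. The shares with these indices are independent and uniform, whatever $\omega$ is. Given all shares, the matrices are independent. In each matrix, some row and some column are not chosen, since $h>k$. The entries outside this row and column are independent and uniform. A chosen row is determined by these entries and its own shares. A chosen column is determined by these entries and its column sum. So $\omega$ enters only through the chosen $s_i$ and the sums of the chosen first columns. This proves the claim.

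\subsection{Ground states}

For each variable other than the $s_i$ and each of its values, introduce a spin $\zeta$ with indicator $I=(1+\zeta)/2$. Represent $s_i$ by a single spin, with indicators $(1\pm s_i)/2$. Let $\cE$ be the sum of the following terms:
\begin{itemize}
\item $(\sum I-1)^2$ for each variable, the sum running over its values;
\item the indicator of each forbidden value;
\item the product of the two indicators of each forbidden pair of values.
\end{itemize}
Then $\cE$ is a nonnegative integer, and it vanishes exactly at the encodings of solutions.

Add a spin $\zeta_0$, and substitute $\zeta_0\zeta$ for every other spin $\zeta$ in $\cE$. This gives
\[
4\cE=\text{const}-\sum_{e=(a,a')}\varsigma_e\,\zeta_a\zeta_{a'},\qquad\varsigma_e\in\{\pm1\},
\]
with a sum over a multiset of $O(L)$ pairs. The zeros of $\cE$ are now the encodings with $\zeta_0=1$, together with their negatives. Since $\nu$ is even, we have two properties.
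\begin{enumerate}
\item[(G1)] The number of zeros with output spins $s$ is proportional to $\nu(s)$.
\item[(G2)] For a uniform zero, the conditional expectation given $s$ of a product of $j\le k$ spins is a bounded function of at most $j$ outputs.
\end{enumerate}
For (G2), the claim gives such a function $p(s)$ when $\zeta_0=1$. Including the negatives turns it into $\frac12(p(s)+(-1)^jp(-s))$.

\subsection{A grid that acts as one spin}

A \emph{block} is the $W\times W$ grid with zero field and weight $K=10$ on every edge. Distances in it are measured in $\ell_\infty$.

\begin{lemma}\label{lem:block}
There is a constant $m_*\in(1/2,1]$ with the following property. For $6\le\ell<W$ there is a random configuration $\xi$ of the block such that, with $m(S)=\E[\xi_S]$ and $\varepsilon=O(W^4e^{-\ell})$:
\begin{enumerate}
\item[(a)] the Ising law is within total variation distance $\varepsilon$ of the law of $\zeta\xi$, where $\zeta$ is an independent uniform sign;
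\item[(b)] $|m(\bigcup_jS_j)-\prod_jm(S_j)|\le\varepsilon$ for sets $S_j$ at pairwise distance at least $\ell$;
\item[(c)] $|m(\{x\})-m_*|\le\varepsilon$ for $x$ in the top row at distance at least $2\ell$ from the corners.
\end{enumerate}
\end{lemma}

\begin{proof}
Call two edges \emph{linked} if they lie on a common unit square. A \emph{contour} is a nonempty set of edges that is connected under this relation and meets every unit square in an even number of edges. Two contours are \emph{compatible} if no unit square meets both. Taking the edges whose endpoints disagree identifies configurations, up to a global flip, with compatible families of contours. Each contour $\gamma$ contributes the weight $e^{-2K|\gamma|}$. An edge is linked to at most six others, so it lies in at most $36^j$ contours of size $j$.

A contour $\gamma$ is present with probability at most $e^{-2K|\gamma|}$. So, except with probability $O(W^2e^{-W})$, all contours are \emph{small}, meaning that $|\gamma|\le W-2$. The bounding box of a connected set of $j$ linked edges has at most $j+1$ rows and $j+1$ columns. For a small contour, the complement of this box is therefore nonempty and connected. Hence $\gamma$ is the edge boundary of a unique subset $\mathrm{int}\,\gamma$ of the box.

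Condition on all contours being small, and let $\xi_x=(-1)^{\#\{\gamma\,:\,x\in\mathrm{int}\,\gamma\}}$. This proves (a). Moreover $m(S)=\Xi_S/\Xi_\emptyset$, where $\Xi_S$ is the partition function of small contours with weights
\[
w_S(\gamma)=e^{-2K|\gamma|}(-1)^{|S\cap\mathrm{int}\,\gamma|}.
\]

We use the theorem of Koteck\'y and Preiss \cite{kp}. Write $\not\sim$ for incompatibility. A \emph{cluster} is a set of contours that is connected under $\not\sim$. Suppose that nonnegative functions $a,b$ satisfy
\[
\sum_{\gamma'\not\sim\gamma}|w(\gamma')|e^{a(\gamma')+b(\gamma')}\le a(\gamma)\qquad\text{for all }\gamma .
\]
Then $\log\Xi=\sum_C\varphi(C)$, summed over clusters, where $\varphi(C)$ depends only on the contours of $C$ and their weights, and is real for real weights. Furthermore, for every $\gamma$,
\[
\sum_{C\not\sim\gamma}|\varphi(C)|\exp\Big(\sum_{\gamma'\in C}b(\gamma')\Big)\le a(\gamma).
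\]

The hypothesis holds for $w_S$ with $a(\gamma)=|\gamma|$ and $b(\gamma)=10|\gamma|$, because $7\sum_{j\ge1}(36e^{-9})^j<1$. Let $\|C\|$ be the total size of the contours of $C$. Apply the last bound to the contour formed by the edges at a node $x$. This gives
\begin{equation}\label{eq:kp}
\sum_{C\text{ has an edge at }x}|\varphi_S(C)|\,e^{10\|C\|}\le4 .
\end{equation}
We have $\log m(S)=\sum_C(\varphi_S(C)-\varphi_\emptyset(C))$. The term for $C$ depends only on the part of $S$ inside the bounding box of $C$, and vanishes if this part is empty. That box has diameter at most $\|C\|$.

In (b), the box of a cluster with $\|C\|<\ell$ meets at most one $S_j$. Such clusters contribute equally to $\log m(\bigcup_jS_j)$ and to $\sum_j\log m(S_j)$. By \eqref{eq:kp}, the other clusters contribute at most $8W^2e^{-10\ell}$ to each of at most $W^2+1$ logarithms. All values of $m$ lie in $(0,1]$, so (b) follows.

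In (c), the clusters with $\|C\|=j$ contribute at most $8(2j+1)^2e^{-10j}$ in absolute value to $\log m(\{x\})$. For $j<\ell$ their contribution is a number $\beta_j$ that does not depend on $x$ or $W$, by translation. So (c) holds with $m_*=\exp(\sum_j\beta_j)>0.99$. As a limit of expectations of signs, $m_*\le1$.
\end{proof}

\subsection{Joining the blocks}

Replace each spin $\zeta_a$, including the output spins and $\zeta_0$, by a block. For each pair $e=(a,a')$ in $4\cE$, join the two blocks by $R$ edges of weight $\varsigma_eK$, where $R$ is a large multiple of $L$. Join the block of each output $s_i$ to $\pi(i)$ by one edge of weight $K'$, where $m_*\tanh K'=1/2$.

Call these $B=O(L^2)$ edges \emph{bridges}, and call their endpoints in blocks \emph{terminals}. Let $\ell=L^3$. Use distinct terminals in the top rows, at distance at least $(k+2)\ell$ from each other and from the corners. This is possible with $W=O(L^5)$, so there are $O(L^{11})$ nodes.

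Fix the spins $z$ of $\mathcal Z$ and a set $T$ of at most $k$ block nodes. Define
\[
G_T(z)=\E\Big[x_T\prod_{\text{bridges }yy'}(1+x_yx_{y'}\tanh\theta_{yy'})\Big],
\]
where the blocks are independent and $x_y=z_y$ for $y\in\mathcal Z$. The moment in Lemma \ref{lem:embed}(b) is
\begin{equation}\label{eq:ratio}
\frac{\sum_zF(z)\,z_A\,G_T(z)}{\sum_zF(z)\,G_\emptyset(z)} .
\end{equation}

Within each block, divide the terminals and the nodes of $T$ into \emph{groups}, namely the components of the relation ``distance less than $\ell$''. Since $|T|\le k$, no group has two terminals. Expand the product in $G_T$ into $2^B$ monomials and apply Lemma \ref{lem:block}(a,b) to each. With total error $2^{O(B)}\varepsilon$, we may write the spins of block $a$ as $\zeta_a\xi$, and treat the restrictions of $\xi$ to different groups as independent.

Given $\zeta$, the expectation now factorizes. There is one factor for each bridge, taken together with the groups of its terminals, and one for each group without a terminal. Put $\vartheta=m_*^2\tanh K<1$.
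\begin{itemize}
\item Suppose the groups of a bridge miss $T$. By Lemma \ref{lem:block}(c), its factor is $1+\varsigma_e\vartheta\zeta_a\zeta_{a'}$ or $1+s_iz_{\pi(i)}/2$, up to $O(\varepsilon)$.
\item Suppose they contain $j\ge1$ nodes of $T$. The factor is then a bounded function of the same two signs, with the parity of $j$. So is its quotient by the expression in the previous case. An odd function of two signs is linear, and every function of two signs has degree at most two. Hence the quotient has degree at most $j$.
\item A group with $j$ nodes of $T$ and no terminal contributes $\zeta_a^j$ times a constant in $(0,1]$.
\end{itemize}
Therefore
\[
G_T(z)=\E_\zeta\Big[\prod_e(1+\varsigma_e\vartheta\zeta_a\zeta_{a'})^R\prod_i(1+s_iz_{\pi(i)}/2)\;\tilde p_T(\zeta,z)\Big]+O(2^{O(B)}\varepsilon).
\]
Here $\tilde p_\emptyset=1$, and $\tilde p_T$ is a bounded polynomial of degree at most $|T|$ in $O(1)$ variables. It involves no spins of $\mathcal Z$ outside the image of $\pi$. The main term for $T=\emptyset$ is at least $2^{-O(B)}$. Relative to it, the error is $e^{-L^3+O(L^2)}$.

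The first product is proportional to $\exp(-4R\,\cE\artanh\vartheta)$, and the second lies in $[2^{-L},2^L]$. There are $2^{O(L)}$ configurations $\zeta$. So, if $R/L$ is large enough, restricting to $\cE=0$ has relative error $O(2^{-L})$. Apply (G2) to each monomial of $\tilde p_T$ to obtain $p_T(s,z)$. By (G1), uniformly in $z$,
\[
G_T(z)=C_0\sum_s\nu(s)\prod_i(1+s_iz_{\pi(i)}/2)\,\big(p_T(s,z)+O(2^{-L})\big),
\]
where $C_0$ depends on neither $T$ nor $z$. Substituting in \eqref{eq:ratio} proves Lemma \ref{lem:embed}(b) for the graph built so far.

\subsection{Degrees and girth}

All block nodes now have degree between $2$ and $4$. Replace every edge of weight $\theta$ by a path of $g$ edges whose hyperbolic tangents have equal absolute values and product $\tanh\theta$. Then join each node of degree $2$ outside $\mathcal Z$, by one edge, to its own copy of a fixed cubic graph of girth at least $g$. Give these last edges and copies weight $K$. This gives Lemma \ref{lem:embed}(a), and multiplies the number of nodes by a constant.

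The law of the old nodes is unchanged. Given the old nodes, the new ones fall into independent zero-field pieces, each attached to at most two old nodes. The conditional expectation of a product of $j$ spins of one piece is a function of these attachment nodes with the parity of $j$. As above, it has degree at most $j$.

So, given the old nodes, $x_T$ has as its conditional expectation a bounded polynomial of degree at most $|T|$ in $O(1)$ of them. It involves no spins of $\mathcal Z$ outside the image of $\pi$. Applying the previous step to each of its monomials proves Lemma \ref{lem:embed}(b) for the final graph. \qed

\section{Proof of Theorem \ref{thm:unident}}\label{app:unident}

Let $n=2h+1$, let $0<u_1<\dots<u_n$, and put $v_j=u_j^2$. Consider the zero-field model
\[
P_u(x)\propto\prod_{i<j}(u_j-u_ix_ix_j).
\]
It has $\tanh\theta_{ij}=-u_i/u_j$, so its graph is $K_n$.

Let $\mathrm{V}$ denote the Vandermonde determinant, and let $E$ be the set of even indices. Since $u_j-u_ix_ix_j=x_j(u_jx_j-u_ix_i)$, the product equals $x_E\,\mathrm V(u_1x_1,\dots,u_nx_n)$. Expanding this determinant along its $h$ rows of odd powers gives
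\[
P_u(x)\propto\sum_{|A|=h}\pm\, w(A)\,x_{A\triangle E},\qquad w(A)=\mathrm V\big((v_j)_{j\in A}\big)\,\mathrm V\big((v_j)_{j\notin A}\big)\prod_{j\in A}u_j,
\]
with signs that do not depend on $u$. (The constant term of this expansion appears in the study of the singular values of the GOE \cite{blc}.) So $\E[X_S]=\pm w(A)/w(E)$ if $S=A\triangle E$ with $|A|=h$, and all other moments vanish.

Take a small $b>0$ and put $a=bv_1v_n$, so that $ab<1$. Define
\[
v'_j=\frac{v_j+a}{1+bv_j},\qquad u'_j=\sqrt{v'_j},\qquad\text{so that}\qquad v'_j-v'_i=\frac{(1-ab)(v_j-v_i)}{(1+bv_i)(1+bv_j)}.
\]
The $u'_j$ are again increasing. In passing from $w(A)$ to $w'(A)$, the two determinants pick up the power $-(h-1)$ of $1+bv_j$ for $j\in A$, and the power $-h$ for $j\notin A$. Hence
\[
w'(A)=\text{const}\cdot w(A)\prod_{j\in A}\rho_j,\qquad \rho_j=(1+bv_j)\frac{u'_j}{u_j}=\sqrt{1+ab+bv_j+a/v_j}.
\]
Our choice of $a$ gives $\rho_1=\rho_n$. Let $c_j=\rho_j/\rho_1$ for odd $j$, and $c_j=\rho_1/\rho_j$ for even $j$. Since $|A|=|E|$, the moment at $S$ of $P_{u'}$ is that of $P_u$ times $\prod_{j\in S}c_j$. In other words,
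\[
P_{u'}=\Big(\bigotimes_jT_{c_j}\Big)P_u,\qquad c_1=c_n=1 .
\]

The operator acts trivially on coordinates $1$ and $n$, and it preserves total mass. So the identity survives if we multiply both laws by $e^{-\theta_{1n}x_1x_n}$ and normalize. This removes the edge $\{1,n\}$ from the first model. It does not remove it from the second, because
\[
\frac{u'_1}{u'_n}=\frac{u_1}{u_n}\cdot\frac{1+bv_n}{1+bv_1}\ne\frac{u_1}{u_n}.
\]
Finally, let $\alpha_0=1/\max_jc_j$. Give the first model gains $c_j\alpha_0$, and the second model gains $\alpha_0$. The noisy laws are then equal. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

The running time follows by counting candidates and sets $U$. Let $\delta=\varepsilon\alpha^{5d+1}$, where $\varepsilon$ is a small constant. If $C$ is large, then $1/m\le\delta$. Also, by Hoeffding's inequality, all sample moments of order at most $4d+1$ are within $\delta$ of the truth with probability at least $1-\tau$. Assume this event.

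The score of any candidate then differs from its value under exact moments by $O(\delta\alpha^{-(d+1)})$. The true candidate, with its gains rounded up, has exact score $O(\delta/\alpha)$. So the candidate chosen for node $i$ has exact score $O(\varepsilon\alpha^{4d})$. We show that this forces $S=N(i)$.

\paragraph{The identity satisfied by the candidate.}
Put $c_j=\alpha_j/\alpha'_j$ for $j\in S\cup\{i\}$. For other $j$, put $c_j=\alpha_j$ and $\theta'_j=0$. Every $c_j$ is at least $\alpha$. With exact moments, $\tilde P_U$ is the law of $X_U$ with $T_{c_j}$ applied to each coordinate $j$.

Let $H(x)=\theta_i+\sum_j\theta_{ij}x_j$ and $c=c_i$. We only use sets $U$ that contain $N(i)$. Apply $T_c$ to coordinate $i$ alone. The two slices $x_i=\pm1$ of the result are
\[
\mu_\pm(x)=\tfrac12\,\mathbb P(X_{U\setminus\{i\}}=x)\,\big(1\pm c\tanh H(x)\big).
\]
For $j\ne i$, define the operator on coordinate $j$
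\[
\Gamma_j=T_{c_j}^{-1}\begin{pmatrix}e^{2\theta'_j}&0\\0&e^{-2\theta'_j}\end{pmatrix}T_{c_j}=\begin{pmatrix}p_j^+&-o_j\\o_j&p_j^-\end{pmatrix},
\]
where
\[
p_j^\pm=\cosh2\theta'_j\pm\frac{c_j+c_j^{-1}}2\sinh2\theta'_j,\qquad o_j=\frac{c_j-c_j^{-1}}2\sinh2\theta'_j .
\]
It is the identity for $j\notin S$. For $j\in S$, put $\eta_j=|c_j-c_j^{-1}|$. Since $\theta'_j\neq0$,
\begin{equation}\label{eq:sizes}
|o_j|=\Theta(\eta_j),\qquad |p_j^+-p_j^-|=\Theta(1+\eta_j),\qquad\|\Gamma_j\|=O(1+\eta_j).
\end{equation}
Norms are $\ell_1$ norms, and all spaces have dimension $O(1)$.

Write $\Gamma_I=\bigotimes_{j\in I}\Gamma_j$. Given $I\subset S$, multiply the expression in the score by $\exp(-2\theta'_0-2\sum_{j\in I}\theta'_jx_j)$. Then apply $T_{c_j}^{-1}$ to all coordinates other than $i$, which multiplies the error by at most $\alpha^{-4d}$. This gives
\begin{equation}\label{eq:ident}
\Gamma_{S\setminus I}\,\mu_-=e^{-2\theta'_0}\,\Gamma_I^{-1}\mu_++O(\varepsilon).
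\end{equation}

\paragraph{Choosing an outermost node.}
We prove that $\eta_j=O(\varepsilon)$ for all $j\in S$, one node at a time. Let $W\subset S$ be the nonempty set of nodes not yet treated. Suppose that $\eta_j\le\eta$ on $S\setminus W$, where $\varepsilon\le\eta=O(\varepsilon)$.

Form a subgraph as follows. Its nodes are $W\cup\{i\}$ and all nodes with at least two neighbors in that set. Its edges are those between these nodes that meet $W\cup\{i\}$. A cycle in it would have length at most $2(d+1)<g$, so it is a forest. Its nodes of degree at most one all lie in $W\cup\{i\}$. Every tree with an edge has two leaves, so some $\ell\in W$ has degree at most one in the forest.

The node $\ell$ has at least three neighbors in the true graph. Hence it has two neighbors $v_1,v_2\notin W\cup\{i\}$ whose only neighbor in $W\cup\{i\}$ is $\ell$. Let
\[
U=\{i,v_1,v_2\}\cup S\cup N(i)\cup N(v_1)\cup N(v_2).
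\]
This set has at most $4d+1$ nodes.

\paragraph{The gain of the outermost node.}
Use \eqref{eq:ident} with $I=W\setminus\{\ell\}$. Up to $O(\eta)$, the operator $\Gamma_{S\setminus W}$ is multiplication by $D=\exp(2\sum_{j\in S\setminus W}\theta'_jx_j)$. Also $\|\mu_-\|=O(1+c)$. So, with $\chi=\eta(1+\eta_\ell)(1+c)$,
\begin{equation}\label{eq:step}
\Gamma_\ell D\mu_-=e^{-2\theta'_0}\,\Gamma_I^{-1}\mu_++O(\chi).
\end{equation}
Let $y=(x_{v_1},x_{v_2})$, and put
\[
\varphi(y)=\theta_{\ell v_1}y_1+\theta_{\ell v_2}y_2,\qquad\varphi'(y)=\theta'_{v_1}y_1+\theta'_{v_2}y_2 .
\]
All neighbors of $v_1$ and $v_2$ lie in $U$, and $i$ is not among them. Therefore
\[
\mu_\pm=\omega\,e^{\varphi(y)x_\ell}\mu^\circ_\pm,\qquad D=e^{2\varphi'(y)}D^\circ,
\]
where $\mu_\pm^\circ$ and $D^\circ$ do not depend on $y$. The factor $\omega=\Theta(1)$ collects the other Ising factors at $v_1$ and $v_2$. It does not depend on the spins in $W$, so it commutes with $\Gamma_\ell$ and $\Gamma_I^{-1}$.

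Put $b=D^\circ\mu^\circ_-$ and $a=e^{-2\theta'_0}\Gamma_I^{-1}\mu^\circ_+$. Let $b_\pm$ and $a_\pm$ be their slices at $x_\ell=\pm1$. The two rows of \eqref{eq:step} say that, for all four values of $y$,
\begin{equation}\label{eq:rows}
\begin{aligned}
p_\ell^+b_+-o_\ell\,e^{-2\varphi(y)}b_--e^{-2\varphi'(y)}a_+&=O(\chi),\\
p_\ell^-b_-+o_\ell\,e^{2\varphi(y)}b_+-e^{-2\varphi'(y)}a_-&=O(\chi).
\end{aligned}
\end{equation}

Both $\|b_+\|$ and $\|b_-\|$ are $\Omega(1+c)$. This is clear for $c\le1/2$. For larger $c$, flip a neighbor of $i$ other than $\ell$. This changes $\tanh H$ by $\Omega(1)$, so $|1-c\tanh H|=\Omega(c)$ before or after the flip.

Suppose that $\theta'_{v_1}$ and $\theta'_{v_2}$ are both nonzero. For $t\ne0$, the functional $G\mapsto e^{-t}G(1)-e^{t}G(-1)$ annihilates $e^{ty}$ and does not annihilate constants. In each line of \eqref{eq:rows}, apply such a functional in $y_1$ to remove the second term, and one in $y_2$ to remove the third. We obtain $|p_\ell^\pm|=O(\eta(1+\eta_\ell))$. For small $\varepsilon$ this contradicts \eqref{eq:sizes}.

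So one of the two vanishes, say $\theta'_{v_1}=0$. Subtract the first line of \eqref{eq:rows} at $y_1=-1$ from the same line at $y_1=1$. Only the second term survives, so $|o_\ell|=O(\eta(1+\eta_\ell))$. By \eqref{eq:sizes}, $\eta_\ell=O(\eta)$ for small $\varepsilon$. After at most $d$ such steps, $\eta_j=O(\varepsilon)$ for all $j\in S$.

\paragraph{The neighborhood.}
Now use \eqref{eq:ident} with $I=\emptyset$ and $U=\{i\}\cup S\cup N(i)$. It gives $e^{2H'}\mu_-=\mu_++O(\varepsilon(1+c))$, that is,
\[
c\tanh H(x)=\tanh H'(x)+O(\varepsilon(1+c))\qquad\text{for all }x .
\]
Both $S$ and $N(i)$ are nonempty, so each hyperbolic tangent has absolute value $\Omega(1)$ somewhere. For small $\varepsilon$ this forces $c=\Theta(1)$. If some node belonged to exactly one of $S$ and $N(i)$, flipping it would change one of the two hyperbolic tangents by $\Omega(1)$ and leave the other unchanged. This is impossible for small $\varepsilon$. Hence $S=N(i)$. \qed

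\end{document}
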